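# Optimal Experiment Planning with an Unknown Context Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiment planning, a learner uses offline contexts without rewards to fix a data collection policy for a contextual bandit. We ask how many offline contexts are needed to plan as well as an oracle that knows the context distribution. We give one planner that works for every finite reward class $\mathcal F$, finite action set and context distribution. With $1.01\,T$ rewards and $\widetilde O(T\log|\mathcal F|/\varepsilon^2)$ offline contexts, its worst-case simple regret is within $\varepsilon$ of that of the best exploration policy the oracle could run for $T$ rounds. With a logarithmic factor more rewards, it matches every static plan. The overhead in rewards depends on neither the class nor the number of actions.

We also prove that $\Omega(T\log|\mathcal F|/\varepsilon)$ offline contexts are necessary. At constant accuracy, a planner with fewer contexts can need exponentially more rewards than the oracle. Finally, we show that some dependence of the offline sample size on the number of actions is unavoidable, and we extend the guarantee to model selection.

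## 1 Introduction

Delayed outcomes and limited infrastructure often force an experiment to be specified in full before it starts. Records of past contexts, on the other hand, are usually cheap. Zanette et al. [20] formalized this situation as *experiment planning* and studied it for linear rewards. Pacchiano, Lee and Brunskill [14] extended it to a general reward class $\mathcal F$. Their eluder planner finds an $\varepsilon$-optimal policy from $\widetilde O(d_{\rm eluder}\log|\mathcal F|/\varepsilon^2)$ rewards and equally many offline contexts. Their uniform sampler needs $\widetilde O(K\log|\mathcal F|/\varepsilon^2)$ rewards, where $K$ is the number of actions.

Both bounds can be far from optimal on a given problem. The authors of [14] ask for a sharper complexity measure and for an algorithm that reaches the true statistical limit. This paper gives such an algorithm and determines how much offline data it takes.

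**Planning with a Known Context Distribution.** If the context distribution $\mathcal P$ is known, the statistical limit is the value of a game in which the learner picks a plan and nature picks $f\in\mathcal F$. No planner can beat this oracle, because the oracle can generate its own offline contexts.

The difficulty is that a planner sees only a sample from $\mathcal P$. The oracle's exploration policy is an arbitrary map on the context space and need not belong to any small class. Its quality is not an average over contexts, since the worth of one observation depends on the others. A policy optimized on the sample may therefore overfit, and it does not say what to do at a new context. Estimating $\mathcal P$ in total variation takes a sample that grows with the context space. Least squares analyses avoid these issues by tracking only distances between pairs of functions, but they pay a factor $\log|\mathcal F|$ in rewards whether or not the oracle does.

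**Contributions.** We show that this factor can be paid in offline contexts instead, and that it must be.

- In Section 4 we introduce TransferPlanner. For every $\kappa>1$ it uses $\kappa T$ rewards and comes within $\varepsilon$ of the best single exploration policy that the oracle can run for $T$ rounds. It needs $\widetilde O(T\log|\mathcal F|/\varepsilon^2)$ offline contexts, with hidden factors polylogarithmic in $K$, $T$ and $1/\varepsilon$. With $O(T\log(T/\varepsilon))$ rewards it matches every $T$-round planner on every context distribution.
- In Section 5 we prove that $\Omega(T\log|\mathcal F|/\varepsilon)$ contexts are necessary. The dependence on $T$ and $|\mathcal F|$ is thus optimal up to the hidden factors. In particular, one offline context per reward does not suffice for optimal planning. We also prove that the dependence on $K$ cannot be removed.
- In Section 6 we match any model selection guarantee that the oracle can achieve.

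The results are statistical. The planner is not computationally efficient, and a factor $1/\varepsilon$ remains between the two bounds.

## 2 Further Related Work

**Design of Experiments.** Designs for linear rewards are learned from sampled contexts in [16, 20], and [14, 15] use designs for nonlinear classes. Their guarantees are in terms of a dimension or a related complexity measure. Brunskill et al. [4] study linear rewards with a known context distribution and handle an unknown one by approximating it in total variation.

Sharp results are available without contexts. Maiti et al. [13] characterize fixed designs for linear bandits. Di et al. [8] characterize convex classes under a given sampling distribution, up to doubly logarithmic factors. For general classes, bounds based on the decision-estimation coefficient leave a factor $\log|\mathcal F|$ open [6]. Our approach compares plans directly and needs no formula for the minimax value.

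**The Value of Unlabeled Data.** In classification, knowing the marginal distribution can reduce the number of labels [9, 12]. There the marginal matters only for interpreting the data. In planning it also determines which data are collected. Our problem also resembles subsampling for dense constraint satisfaction and free games [1, 2], with one player per round. The near-linear dependence on $T$ here comes from the statistical structure of the payoff.

**Comparison of Experiments.** Lemma 4.3 is an approximate comparison of experiments in the tradition of Blackwell [3] and Torgersen [19]. Our proofs also borrow several standard ideas:

- Maurey's sampling argument, in the form used for margin bounds [17];
- the self-bounding property of smooth nonnegative functions [18];
- multiplicative updates [5], as applied to stochastic covering [7] and to zero-sum games [11].

The example behind Theorem 5.2 is inspired by Feldman's lower bound for empirical risk minimization [10].

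## 3 Problem Definition

Contexts are drawn independently from a distribution $\mathcal P$ on an arbitrary measurable space $\mathcal X$. The action set $\mathcal A$ has $K\ge2$ elements. The learner knows a class $\mathcal F$ of $N\ge 2$ measurable functions on $\mathcal X\times\mathcal A$.

**Assumption 3.1 (Realizability and boundedness).** The functions in $\mathcal F$ take values in $[-\frac12,\frac12]$. Rewards lie in $[-1,1]$ and have conditional mean $f(x,a)$ for an unknown $f\in\mathcal F$.

A reward can be rounded at random to $\pm1$ without changing its mean. Binary rewards are therefore the worst case, and we assume from now on that all rewards are $\pm1$. A policy $\pi$ maps contexts to distributions over actions. Its simple regret is
$$\mathrm{Reg}_f(\pi)=\mathbb E_{x\sim\mathcal P,\,a\sim\pi(x)}\Big[\max_{a'}f(x,a')-f(x,a)\Big]\in[0,1].$$

A *plan* with $T$ rounds consists of a random seed, $T$ policies determined by the seed, and a rule that maps the seed and the collected data to a policy $\widehat\pi$. A plan is *stationary* if its $T$ policies coincide. The oracle's value is
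$$R_T(\mathcal P)=\inf_{\text{plans}}\ \max_{f\in\mathcal F}\ \mathbb E_f\,\mathrm{Reg}_f(\widehat\pi),$$
where the plan may depend on $\mathcal P$. We write $R^\circ_T(\mathcal P)$ for the infimum over stationary plans. The two values satisfy
$$R^\circ_{\lceil T\log(T/\varepsilon)\rceil}(\mathcal P)\le R_T(\mathcal P)+\varepsilon. \tag{1}$$
To see this, run the uniform mixture of the $T$ policies. For each round, draw the index of the policy used from its conditional law given the context and action. With probability at least $1-\varepsilon$ every index appears, and the original rule can be applied to the first round with each index.

A *planner* receives $m$ independent offline contexts from $\mathcal P$ and has no other knowledge of $\mathcal P$. It outputs a plan with $n$ rounds. Its expected regret is averaged over the offline contexts too.

## 4 Planning as Well as the Oracle

The planner first solves the planning problem on a sample. It then builds a policy on all of $\mathcal X$ whose observations are nearly as useful as those of the sample solution.

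**Parameters.** Fix $\kappa\in(1,2]$ and write $b=1+\gamma=\kappa^{1/34}$. The letter $C$ denotes constants that depend only on $\kappa$. The constants $C_1,C_2,C_3$ are chosen sufficiently large, in this order. For $\eta\in(0,\frac12]$ and $T\ge\eta^{-2}$, put
$$L=\log\frac{KT}{\eta},\qquad \zeta=\frac{\eta}{TL},\qquad \beta=\frac{\log K}{\eta},\qquad D=\frac{C_2L^2\log N}{\eta},\qquad M=\Big\lceil \frac{C_3TL^5\log N}{\eta^2}\Big\rceil .$$
Let $n=\lfloor\kappa T\rfloor$, $T_1=\lfloor b^{17}T\rfloor$ and $J=\lceil\log N/\eta^2\rceil$. Split the offline contexts into samples $S_0,S_1,S_2,S_3$ of sizes
$$J\lceil\log(2K)/\eta^2\rceil,\qquad M,\qquad M,\qquad J(n+1).$$
We identify each sample with its empirical distribution.

**Designs and Tests.** Associate with $(x,a)$ the vector $v(x,a)=(f(x,a))_{f\in\mathcal F}$. A context distribution and a policy induce a law $\mu$ of this vector, which we call a *design*. We write $\mu(h)=\mathbb E_{v\sim\mu}h(v)$.

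Suppose the learner holds a belief $w\in\Delta_{\mathcal F}$ and observes a reward at a pair with vector $v$. The reward is $+1$ with probability $p=(1+\langle w,v\rangle)/2\in[\frac14,\frac34]$. After a reward $\pm1$, the posterior mean rewards at a context $x$ are
$$y_\pm(a)=\frac{\sum_f w_f(1\pm v_f)f(x,a)}{\sum_f w_f(1\pm v_f)}.$$
Let $\mathrm{smax}(y)=\beta^{-1}\log\sum_ae^{\beta y(a)}$. The *value of the observation* for the decision at $x$ is
$$G_{x,w}(v)=p\,\mathrm{smax}(y_+)+(1-p)\,\mathrm{smax}(y_-)-\mathrm{smax}\big(py_++(1-p)y_-\big)\in[0,1]. \tag{2}$$

Let $\mathcal U=\{1,b^{-1},b^{-2},\dots\}$, stopped at the first term that is at most $\zeta$. Then $|\mathcal U|\le CL$. For $s\in\mathcal U$, a *test of level $s$* is a function
$$h(v)=s\cdot\mathbf 1\{G_{x,\widehat w}(v)\ge s\},$$
where $x\in S_0$ and $\widehat w$ is the empirical distribution of a list of $k_s=\lceil C_1\beta L/s\rceil$ functions from $\mathcal F$. Let $\mathcal H$ be the set of tests and $s_h$ the level of $h$. There are at most $|S_0|N^{k_s}$ tests of level $s$, so for large $C_2$,
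$$\sum_{h\in\mathcal H}e^{-D/s_h}\le\tfrac12. \tag{3}$$
Thus tests that detect smaller values are more numerous, but they have proportionally smaller range.

> **Algorithm 1: TransferPlanner**
>
> 1. Consider the *empirical problem* with $T_1$ rounds, in which contexts are drawn from $S_1$ and regret is averaged over $S_0$. Find a minimax stationary plan for it.
> 2. Draw the seed of this plan. Let $\widehat\mu$ be the resulting design and $\rho(f)$ the resulting expected regret under $f$ in the empirical problem.
> 3. For $h\in\mathcal H$, set $t_h=b^{-4}(\widehat\mu(h)-11\zeta)_+$ and $W_h=e^{-D/s_h}$.
> 4. For $j=1,\dots,M$:
>    - Define $\pi_j(x)=\arg\max_a\sum_h (W_h/s_h)\,h(v(x,a))$ for all $x\in\mathcal X$.
>    - Let $x_j$ be the $j$-th context of $S_2$, and let $v_j=v(x_j,\pi_j(x_j))$.
>    - Update $W_h\leftarrow W_h\big(1+\gamma(t_h-h(v_j))/s_h\big)$ for all $h$.
> 5. Deploy $\bar\pi=\mathrm{Uniform}(\pi_1,\dots,\pi_M)$ for $n$ rounds.

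**Extracting the Policy from Data.** For a prior $\nu\in\Delta_{\mathcal F}$, the *$\nu$-greedy rule* computes the posterior and picks at each context the action with the largest posterior mean. The planner chooses $J$ priors offline:
$$\nu_j(f)\propto\exp\Big(\eta\sum_{i<j}\big(\ell_i(f)-\rho(f)\big)\Big).$$
To compute $\ell_j$, it takes $n+1$ new contexts from $S_3$ and draws actions from $\bar\pi$ at the first $n$ of them. Then $\ell_j(f)$ is the regret of the $\nu_j$-greedy rule at the last context, averaged over the $n$ rewards that $f$ would generate. After the real experiment, the output $\widehat\pi$ is the uniform mixture of the $J$ greedy policies.

**Theorem 4.1.** *For every $\kappa\in(1,2]$ there is a constant $C$ with the following property. Let $\varepsilon\in(0,1)$ and $T\ge C/\varepsilon^2$, and run TransferPlanner with $\eta$ a suitable constant multiple of $\varepsilon$. It uses $\lfloor\kappa T\rfloor$ rewards and*
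$$m\le C\,\frac{T\log|\mathcal F|}{\varepsilon^2}\,\log^5\frac{KT}{\varepsilon}$$
*offline contexts. For every $\mathcal P$,*
$$\max_{f\in\mathcal F}\ \mathbb E_f\,\mathrm{Reg}_f(\widehat\pi)\le R^\circ_T(\mathcal P)+\varepsilon .$$

By (1), replacing $T$ with $\lceil T\log(T/\varepsilon)\rceil$ gives regret at most $R_T(\mathcal P)+2\varepsilon$.

**Remark 4.2.** For an infinite class, run the planner on an $\varepsilon/T$-net of $\mathcal F$ in the supremum norm. Passing from $f$ to its nearest net element changes the law of the data by $O(\varepsilon)$ in total variation and each regret by $O(\varepsilon)$. The theorem therefore holds with the covering number in place of $|\mathcal F|$ and $O(\varepsilon)$ in place of $\varepsilon$.

### 4.1 Proof Sketch of Theorem 4.1

The regret of the best action at $x$ under a belief $w$ is
$$\mathrm{reg}(x,w)=\min_a\sum_fw_f\Big(\max_{a'}f(x,a')-f(x,a)\Big).$$
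Let $\mathcal B_k(\mu,\nu;Q)=\mathbb E\,\mathbb E_{x\sim Q}\,\mathrm{reg}(x,w)$, where $w$ is the posterior after $k$ observations from the design $\mu$ under the prior $\nu$. This is the Bayes regret. It is attained by the $\nu$-greedy rule and is nonincreasing in $k$.

We say that a design $\mu'$ *covers* $\mu$ if
$$\mu(h)\le b^8\mu'(h)+12\zeta\qquad\text{for all }h\in\mathcal H.$$
These are linear conditions on a single observation. The first lemma shows that they control the whole experiment, for all priors at once.

**Lemma 4.3 (Comparison).** *If $\mu'$ covers $\mu$ and $T\le k\le2T$, then for every prior $\nu$,*
$$\mathcal B_{\lfloor b^{17}k\rfloor}(\mu',\nu;S_0)\le\mathcal B_k(\mu,\nu;S_0)+C\eta .$$

Its proof gradually replaces observations from $\mu$ by slightly more observations from $\mu'$.

The second lemma shows that whatever a policy achieves on the tests in the sample can nearly be achieved in the population. For weights $\lambda\ge0$ on $\mathcal H$, put $\phi_\lambda(x)=\max_a\sum_h\lambda_hh(v(x,a))$.

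**Lemma 4.4 (Uniform convergence).** *Given $S_0$, with probability at least $1-\eta$ over $S_1$, every $\lambda\in\Delta_{\mathcal H}$ satisfies*
$$\mathbb E_{S_1}\phi_\lambda\le b^4\,\mathbb E_{\mathcal P}\phi_\lambda+11\zeta .$$

The third lemma shows that the loop in Algorithm 1 finds such a population policy. Let $\bar\mu$ be the design of $\bar\pi$ under $\mathcal P$.

**Lemma 4.5 (Extension).** *On the event of Lemma 4.4, with probability at least $1-2\eta$ over $S_2$, the design $\bar\mu$ covers $\widehat\mu$.*

We apply Lemma 4.3 twice. First, the oracle's policy restricted to $S_1$ covers the oracle's design, so the empirical problem is hardly more difficult than the true one. Second, $\bar\mu$ covers $\widehat\mu$, so the deployed policy is nearly as good as the empirical solution under every prior. The sequence $\nu_1,\dots,\nu_J$ converts this into a bound for every $f$. Appendix B contains the full proof.

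## 5 Gap Between Sampled and Known Contexts

We now show that the offline sample must be larger than the oracle's experiment by a factor $\log|\mathcal F|$.

Let $K=2k$, and let the actions be pairs $(j',\sigma)\in[k]\times\{\pm1\}$. Index the functions by $(j,i,z)\in[k]\times[I]\times\{\pm1\}$. There are three kinds of contexts.

| Context | Probability | Mean reward of action $(j',\sigma)$ |
|---|---|---|
| one decision context | $\frac12$ | $\frac12\sigma z\,\mathbf 1\{j'=j\}$ |
| a vector $u\in\{\pm1\}^k$ | $\frac12-p$ | $\frac12u_j$ |
| a set $U\subseteq[k]\times[I]$ | $p$ | $\frac12z\,\mathbf 1\{(j,i)\in U\}$ |

Under the distribution $\mathcal P_{j^*,i^*}$ the vector $u$ is uniform. The set $U$ never contains $(j^*,i^*)$, and it contains every other pair independently with probability $\frac12$.

The sets reveal $z$ for every pair except one. The oracle knows the exception and spends its decision rounds on it. A planner must first find the exception, and each observed set only halves the list of candidates.

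**Theorem 5.1.** *Let $\varepsilon\in(0,\frac14)$ and $t>0$, and let $K$ be even. Suppose $I\ge\max(K,\varepsilon^{-4})$ and $T\ge128\max(t,\log(K/\varepsilon))$. Take $p=32t/T$ in the construction above, which has $|\mathcal F|=KI$.*

1. *Every distribution in the family has $R_T^\circ\le e^{-t}/4+\varepsilon$.*
2. *Every planner with $m\le T\log|\mathcal F|/(128t)$ and $n\le\varepsilon K$ has expected regret at least $1/4-\varepsilon$ for some distribution in the family and some $f\in\mathcal F$.*

Two choices of $t$ are of interest.

- With $t=32\varepsilon\le1$, the planner falls short of the oracle by at least $2\varepsilon$. The guarantee of Theorem 4.1 therefore requires $m=\Omega(T\log|\mathcal F|/\varepsilon)$. This holds with $K$ polynomial in $T$ and $|\mathcal F|$ arbitrarily large.
- With $t=\log(1/\varepsilon)$, the oracle's regret is at most $2\varepsilon$. For fixed $\varepsilon$ we may take $K=e^{\Omega(T)}$. A planner with too few contexts then needs exponentially many rewards to get below $1/4-\varepsilon$.

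The next result shows that the dependence on $K$ in Theorem 4.1 cannot be dropped.

**Theorem 5.2.** *For all large $N$ there are a class with $|\mathcal F|=N$ and $\log K\le\sqrt N+2$, and a family of context distributions, with the following properties.*

1. *Every distribution in the family has $R^\circ_T\le e^{-T/8}$ for all $T$.*
2. *Every planner with $m\le N^{1/3}$ and $n\le\frac16\log N$ has expected regret at least $1/4$ for some distribution in the family and some $f\in\mathcal F$.*

So with enough actions, a planner must either pay a factor $\log|\mathcal F|$ in rewards or use polynomially many contexts in $|\mathcal F|$. Both theorems are proved in Appendix C.

## 6 Model Selection

Suppose $\mathcal F=\bigcup_i\mathcal F_i$ and the learner wants expected regret $\varepsilon_i$ on $\mathcal F_i$, without knowing which class contains the truth. A guarantee of this kind is given in [14] for uniform sampling. To match arbitrary plans, put $c(f)=\min\{\varepsilon_i:f\in\mathcal F_i\}$. In Step 1 of Algorithm 1, minimize the largest excess of the expected regret over $c(f)$.

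**Theorem 6.1.** *Under the conditions of Theorem 4.1, suppose some stationary $T$-round plan that knows $\mathcal P$ has expected regret at most $\varepsilon_i$ on every $\mathcal F_i$. Then the modified planner, with the same budgets as in Theorem 4.1, has expected regret at most $\varepsilon_i+\varepsilon$ on every $\mathcal F_i$.*

Relative to the oracle, the size of the union costs only offline contexts. Appendix B.4 proves this theorem together with Theorem 4.1.

## 7 Conclusion

At constant accuracy, and up to polylogarithmic factors in $K$ and $T$, a sample of $T\log|\mathcal F|$ contexts is necessary and sufficient to match the best $T$-round experiment on every problem. The upper bound rests on a family of linear tests on one observation that certifies the quality of an entire experiment.

Three questions remain open. The first is whether the right dependence on the accuracy is $1/\varepsilon$ or $1/\varepsilon^2$. The second is whether the logarithm lost against nonstationary plans can be removed. The third is for which classes the empirical problem and the updates over tests can be computed efficiently.

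## A Supporting Lemmas

**Lemma A.1 (Chernoff).** *Let $Y_1,\dots,Y_M\in[0,1]$ be adapted, with conditional means $\bar Y_j$. Each of the following holds with probability at least $1-e^{-t}$:*
$$\sum_jY_j\le b\sum_j\bar Y_j+\frac{bt}{\gamma},\qquad\qquad \sum_j\bar Y_j\le b\sum_jY_j+\frac{bt}{\gamma}.$$

*Proof.* The process $\exp\big(\theta\sum Y_j-(e^\theta-1)\sum\bar Y_j\big)$ is a supermartingale. Take $\theta=\pm\log b$, apply Markov's inequality, and use $\gamma/b\le\log b\le\gamma$. ∎

**Lemma A.2 (Level sums).** *Let $\omega_s=\gamma s/b$. Then $\sum_{s\in\mathcal U}\omega_s\le1$. The sum $\sum_{s\in\mathcal U}\omega_s\mathbf 1\{z\ge s\}$ is at most $z$ for $z\ge0$, and at least $z/b-\zeta$ for $z\in[0,1]$.*

*Proof.* Since $\omega_s=s-s/b$, the sum telescopes. If it is nonempty, it equals $s(z)-(\min\mathcal U)/b$, where $s(z)$ is the largest level not exceeding $z$. For $z\le1$ we have $s(z)\ge z/b$. If the sum is empty, then $z<\zeta$. ∎

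**Lemma A.3.** *Let $\Gamma=\sup_{w\in\Delta_{\mathcal F}}|\mathbb E_{S_0}\mathrm{reg}(x,w)-\mathbb E_{\mathcal P}\mathrm{reg}(x,w)|$. Then $\mathbb E\Gamma\le3\eta$.*

*Proof.* Let $\widehat w$ be the empirical distribution of $k=\lceil\log(2K)/\eta^2\rceil$ draws from $w$. The function $\mathrm{reg}(x,\cdot)$ is a minimum of $K$ averages of numbers in $[0,1]$. Hoeffding's maximal inequality gives, for every $x$,
$$\mathbb E|\mathrm{reg}(x,\widehat w)-\mathrm{reg}(x,w)|\le\sqrt{\log(2K)/(2k)}\le\eta.$$
Hence $\Gamma$ is at most $2\eta$ plus the largest deviation over the at most $N^k$ possible values of $\widehat w$. The expectation of that largest deviation is at most $\sqrt{\log(2N^k)/(2|S_0|)}\le\eta$. ∎

Consequently $|\mathcal B_k(\mu,\nu;S_0)-\mathcal B_k(\mu,\nu;\mathcal P)|\le\Gamma$ for all $k$, $\mu$ and $\nu$.

## B Proofs of Section 4

### B.1 Proof of Lemma 4.3

We first show that the value of an observation is close to a mixture of tests.

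**Lemma B.1.** *For every $x\in S_0$ and $w\in\Delta_{\mathcal F}$ there are random tests $h_s$, one of each level $s\in\mathcal U$, such that $\widetilde G=(\gamma/b)\sum_s\mathbb Eh_s$ satisfies*
$$b^{-4}G_{x,w}(v)-2\zeta\le\widetilde G(v)\le b^3G_{x,w}(v)+\zeta\qquad\text{for all }v\in[-\tfrac12,\tfrac12]^{\mathcal F}.$$

*Proof.* Regard the right side of (2) as a function $g(y,p)\ge0$ of arbitrary $y=(y_+,y_-)\in\mathbb R^{2K}$ and $p\in[0,1]$.

*Stability in $y$.* The function smax is convex, and its Hessian is $\beta$ times the covariance matrix of a random basis vector. Therefore
$$g(y+e,p)\le g(y,p)+\langle\nabla_yg,e\rangle+\tfrac\beta2\|e\|_\infty^2.$$
Apply this to $-e/\gamma$ and use $g\ge0$. This gives $\langle\nabla_yg,e\rangle\le\gamma g(y,p)+\beta\|e\|^2_\infty/(2\gamma)$, and so
$$g(y+e,p)\le b\,g(y,p)+\beta\|e\|_\infty^2/\gamma .$$

*Stability in $p$.* The function $g(y,\cdot)$ is concave and nonnegative on $[0,1]$. Hence
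$$g(y,p')\le\max\Big(\frac{p'}p,\frac{1-p'}{1-p}\Big)\,g(y,p).$$
The factor is at most $b$ when $p\in[\frac14,\frac34]$ and $|p'-p|\le\gamma/4$.

*Sampling.* Fix $v$ and $s$. Let $\widehat w$ be the empirical distribution of $k_s$ draws from $w$, and let $h_s$ be the corresponding test. Let $\widehat y,\widehat p$ be computed from $\widehat w$. Then
$$\widehat y_\pm(a)-y_\pm(a)=\frac{\sum_f\widehat w_f(1\pm v_f)\big(f(x,a)-y_\pm(a)\big)}{\sum_f\widehat w_f(1\pm v_f)}.$$
The denominator is at least $\frac12$. The numerator is an average of $k_s$ independent centered terms bounded by $\frac32$.

Put $\tau=\frac\gamma4\sqrt{s/\beta}\le\frac\gamma4$. By Hoeffding's inequality, $\|\widehat y-y\|_\infty\le\tau$ and $|\widehat p-p|\le\tau$, except with probability $(4K+2)e^{-k_s\tau^2/18}$. This probability is at most $\zeta$ for large $C_1$.

Write $G=G_{x,w}(v)$ and $\widehat G=G_{x,\widehat w}(v)$. On the good event, the two stability bounds give
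$$\widehat G\le b^2G+\gamma s/2,\qquad G\le b^2\widehat G+\gamma s/2.$$
So $G\ge b^3s$ implies $\widehat G\ge s$, and $\widehat G\ge s$ implies $G\ge b^{-3}s$. It follows that
$$\mathbf 1\{b^{-3}G\ge s\}-\zeta\le\mathbb Eh_s(v)/s\le\mathbf 1\{b^3G\ge s\}+\zeta .$$
Multiply by $\omega_s$, sum over $s$, and apply Lemma A.2. ∎

Now suppose that $\mu'$ covers $\mu$. By linearity, $\mu(\widetilde G)\le b^8\mu'(\widetilde G)+12\zeta|\mathcal U|$. Since $\zeta|\mathcal U|\le C\eta/T$, Lemma B.1 gives
$$\mu(G_{x,w})\le b^{15}\mu'(G_{x,w})+C\eta/T\qquad\text{for all }x\in S_0,\ w\in\Delta_{\mathcal F}. \tag{4}$$

Fix $\nu$ and $x\in S_0$. Draw $f\sim\nu$. Collect a Poisson($t$) number of observations from $\mu$ and an independent Poisson($t'$) number from $\mu'$. Let $w$ be the posterior, and put
$$\Phi(t,t')=\mathbb E\,\mathrm{smax}\big((\langle w,v(x,a)\rangle)_a\big).$$
For a bounded function $\psi$ and $X\sim\mathrm{Poisson}(t)$, we have $\frac d{dt}\mathbb E\psi(X)=\mathbb E[\psi(X+1)-\psi(X)]$. Given the data, one more observation at $v$ raises the expectation of smax by exactly $G_{x,w}(v)$. Hence
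$$\partial_t\Phi=\mathbb E\,\mu(G_{x,w}),\qquad\partial_{t'}\Phi=\mathbb E\,\mu'(G_{x,w}),$$
with the same random $w$ in both expressions.

By (4), the function $z\mapsto\Phi\big((1-z)bk,\ zb^{16}k\big)$ has derivative at least $-C\eta\,bk/T$ on $[0,1]$. Since $k\le 2T$,
$$\Phi(0,b^{16}k)\ge\Phi(bk,0)-C\eta .$$
We have $\max\le\mathrm{smax}\le\max+\eta$. Also $\mathbb Ew=\nu$, so $\mathbb E\,\mathrm{reg}(x,w)$ equals a constant minus $\mathbb E\max_a\langle w,v(x,a)\rangle$. Averaging over $x\in S_0$ shows that the Bayes regret with Poisson($b^{16}k$) observations from $\mu'$ exceeds the Bayes regret with Poisson($bk$) observations from $\mu$ by at most $C\eta$.

It remains to fix the sample sizes. By Chebyshev's inequality, the events $\{\mathrm{Poisson}(bk)<k\}$ and $\{\mathrm{Poisson}(b^{16}k)>b^{17}k\}$ each have probability at most $C/k\le C\eta$. Bayes regret lies in $[0,1]$ and is nonincreasing in the sample size, so the lemma follows. ∎

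### B.2 Proof of Lemma 4.4

Let $\vartheta=CL$ for a constant chosen below, before $C_3$. For a finite multiset $Z$ of tests, define its cost $\|Z\|=\sum_{h\in Z}D/s_h$ and the set
$$E_Z=\big\{x:\text{for some }a,\text{ at least }\vartheta\text{ members of }Z\text{ are nonzero at }v(x,a)\big\}.$$
By (3), $\sum_Ze^{-\|Z\|}\le\sum_{j\ge0}2^{-j}=2$. Lemma A.1 and a union bound show that, with probability at least $1-\eta$,
$$S_1(E_Z)\le b\,\mathcal P(E_Z)+\frac{b\,(\|Z\|+\log(2/\eta))}{\gamma M}\qquad\text{for all }Z. \tag{5}$$

Assume (5), and fix $\lambda\in\Delta_{\mathcal H}$ and $u\in\mathcal U$. Form a random multiset $Z$ in which each test $h$ appears an independent Poisson($\vartheta\lambda_hs_h/u$) number of times. The levels cancel in the expected cost:
$$\mathbb E\|Z\|=\vartheta D/u.$$
The number of members of $Z$ that are nonzero at $v$ is Poisson with mean $(\vartheta/u)\sum_h\lambda_hh(v)$.

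Choose the constant in $\vartheta$ so that each of the following events has probability at most $\zeta/K$:

- a Poisson variable with mean at least $b\vartheta$ is less than $\vartheta$;
- a Poisson variable with mean at most $\vartheta/b$ is at least $\vartheta$.

This is possible because $\log(K/\zeta)\le2L$. Then for every $x$,
$$\mathbf 1\{\phi_\lambda(x)\ge bu\}-\zeta\le\Pr_Z(x\in E_Z)\le\mathbf 1\{\phi_\lambda(x)\ge u/b\}+\zeta .$$
Averaging (5) over $Z$ gives
$$S_1(\phi_\lambda/b\ge u)\le b\,\mathcal P(b\phi_\lambda\ge u)+(1+b)\zeta+\frac{CLD}{uM}.$$
Multiply by $\omega_u$, sum over $u$, and apply Lemma A.2:
$$b^{-2}\,\mathbb E_{S_1}\phi_\lambda-\zeta\le b^2\,\mathbb E_{\mathcal P}\phi_\lambda+(1+b)\zeta+\frac{CL^2D}{M}.$$
The last term is at most $\zeta$ for large $C_3$. Since $b^2(3+b)\le11$, the lemma follows. ∎

### B.3 Proof of Lemma 4.5

Condition on $S_0$, $S_1$ and $\widehat\mu$. We first claim that
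$$\sum_h\lambda_ht_h\le\mathbb E_{\mathcal P}\phi_\lambda\qquad\text{for all }\lambda\ge0. \tag{6}$$
Setting $\lambda_h=0$ wherever $t_h=0$ preserves the left side and cannot increase the right side. By homogeneity, we may then assume that $\lambda$ is a probability vector supported on $\{h:t_h>0\}$. The design $\widehat\mu$ comes from a policy on $S_1$, so $\sum_h\lambda_h\widehat\mu(h)\le\mathbb E_{S_1}\phi_\lambda$. Lemma 4.4 now gives (6).

In round $j$ of the loop, put $\lambda_h=W_h/s_h$. The conditional expected change in $\sum_hW_h$ is
$$\gamma\Big(\sum_h\lambda_ht_h-\mathbb E_{\mathcal P}\phi_\lambda\Big)\le0.$$
The weights stay positive because $t_h$ and $h(v_j)$ lie in $[0,s_h]$. By (3) and Markov's inequality, with probability at least $1-\eta$ every final weight is at most $1/\eta$.

Fix $h$ and let $z_j=(t_h-h(v_j))/s_h\in[-1,1]$. On this event,
$$\sum_j\log(1+\gamma z_j)\le D/s_h+\log(1/\eta)\le2D/s_h .$$
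Use $\log(1+\gamma z)\ge\gamma z-\gamma^2z^2$ and $z_j^2\le(t_h+h(v_j))/s_h$. This gives
$$(1-\gamma)Mt_h\le b\sum_jh(v_j)+2D/\gamma .$$

The conditional means of the $h(v_j)$ sum to $M\bar\mu(h)$. Apply Lemma A.1 to $h(v_j)/s_h$ with $t=D/s_h+\log(1/\eta)$, and take a union bound using (3). With probability at least $1-\eta$,
$$\sum_jh(v_j)\le bM\bar\mu(h)+CD\qquad\text{for all }h.$$
Since $1/(1-\gamma)\le b^2$, the last two displays give $t_h\le b^4\bar\mu(h)+CD/M$. For large $C_3$ we conclude that $\widehat\mu(h)\le b^4t_h+11\zeta\le b^8\bar\mu(h)+12\zeta$. ∎

### B.4 Proof of Theorems 4.1 and 6.1

Fix a stationary $T$-round plan whose expected regret is at most $c(f)+\alpha$ for every $f$. For Theorem 4.1 take $c=0$ and $\alpha=R^\circ_T(\mathcal P)+\eta$. For Theorem 6.1 take $\alpha=0$. Let $q$ be the plan's random policy, drawn independently of the offline contexts. Let $\mu_q$ and $\widehat\mu_q$ be its designs under $\mathcal P$ and $S_1$.

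**Step 1: the empirical problem has a small value.** In the empirical problem, pairs consisting of a policy and a deterministic rule give a compact set of risk vectors in $[0,1]^{\mathcal F}$. Stationary plans give its convex hull. So Step 1 of the algorithm has a solution, and by the minimax theorem its value is
$$\widehat V=\max_\nu\Big[\min_{q'}\mathcal B_{T_1}(\widehat\mu_{q'},\nu;S_0)-\langle\nu,c\rangle\Big].$$
In particular, $\mathbb E[\rho(f)\mid S_0,S_1]\le c(f)+\widehat V$ for every $f$.

Fix $q$ and $S_0$. Apply the second inequality of Lemma A.1 to the variables $\mathbb E_{a\sim q(x)}h(v(x,a))/s_h$ for $x\in S_1$, with $t=D/s_h+\log(1/\eta)$. By (3), with probability at least $1-\eta$,
$$\mu_q(h)\le b\,\widehat\mu_q(h)+CD/M\qquad\text{for all }h,$$
and then $\widehat\mu_q$ covers $\mu_q$. Let $\delta$ be the conditional probability, given $S_0$ and $S_1$, that covering fails. Then $\mathbb E\delta\le\eta$.

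For every $\nu$, Lemma 4.3 gives
$$\min_{q'}\mathcal B_{T_1}(\widehat\mu_{q'},\nu;S_0)\le\mathbb E_q\,\mathcal B_T(\mu_q,\nu;\mathcal P)+\Gamma+\delta+C\eta .$$
The first term on the right is at most the $\nu$-average regret of the fixed plan, which is at most $\langle\nu,c\rangle+\alpha$. By Lemma A.3, $\mathbb E\widehat V\le\alpha+C\eta$. Hence
$$\mathbb E\rho(f)\le c(f)+\alpha+C\eta. \tag{7}$$

**Step 2: the deployed policy is good under every prior.** By Lemmas 4.4 and 4.5, $\bar\mu$ covers $\widehat\mu$ with probability at least $1-3\eta$. We have $T\le T_1\le2T$ and $n\ge\lfloor b^{17}T_1\rfloor$. On the covering event, Lemma 4.3 therefore gives, for all $\nu$ at once,
$$\mathcal B_n(\bar\mu,\nu;\mathcal P)\le\mathcal B_{T_1}(\widehat\mu,\nu;S_0)+\Gamma+C\eta\le\langle\nu,\rho\rangle+\Gamma+C\eta. \tag{8}$$

**Step 3: the output is good for every function.** The vectors $\ell_j-\rho$ lie in $[-1,1]^{\mathcal F}$. The standard bound for exponential weights gives, for every $f$,
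$$\frac1J\sum_j\big(\ell_j(f)-\rho(f)\big)\le\frac1J\sum_j\langle\nu_j,\ell_j-\rho\rangle+\frac{\log N}{\eta J}+\eta .$$
Each $\ell_j$ uses new contexts. Given the past, the mean of $\ell_j(f)$ is therefore the true expected regret under $f$ of deploying $\bar\pi$ and applying the $\nu_j$-greedy rule. It follows that $\frac1J\sum_j\mathbb E\ell_j(f)=\mathbb E_f\mathrm{Reg}_f(\widehat\pi)$. It also follows that $\langle\nu_j,\ell_j\rangle$ has conditional mean $\mathcal B_n(\bar\mu,\nu_j;\mathcal P)$.

Take expectations and use (7), (8) and Lemma A.3:
$$\mathbb E_f\mathrm{Reg}_f(\widehat\pi)\le\mathbb E\rho(f)+C\eta\le c(f)+\alpha+C'\eta ,$$
where $C'$ depends only on $\kappa$.

Since $T\ge\eta^{-2}$, the four samples contain at most $CTL^5\log N/\eta^2$ contexts in total. Taking $\eta$ to be a small constant multiple of $\varepsilon$ proves both theorems. ∎

## C Proofs of Section 5

We use one fact about majority votes. Suppose each of $T$ independent rounds produces a vote with probability $q$, and each vote is $\pm1$ with mean $a>0$. With ties broken at random, the majority is wrong with probability at most
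$$\tfrac12\big(1-q+q\sqrt{1-a^2}\big)^T\le\tfrac12e^{-Tqa^2/2}. \tag{9}$$
This is the Bhattacharyya bound for the likelihood ratio test between means $a$ and $-a$. The probability that the votes have a nonpositive sum is at most twice this bound.

### C.1 Proof of Theorem 5.1

The assumptions give $p\le\frac14$. Only the decision context contributes to the regret.

**The oracle.** It always plays $(j^*,+1)$. It estimates $j$ by the coordinate $\widehat\jmath$ that maximizes the sum of $r\,u_{\widehat\jmath}$ over the vector rounds, where $r$ is the reward. For $j'\ne j$, a round is a vector round with $u_j\neq u_{j'}$ with probability at least $\frac18$. In such a round $r\,u_j$ has mean $\frac12$. By (9) and a union bound, $\Pr(\widehat\jmath\ne j)\le ke^{-T/64}\le\varepsilon$.

The oracle estimates $z$ by a majority vote of rewards. It uses the decision rounds if $\widehat\jmath=j^*$ and the set rounds otherwise. By (9):

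- if $j=j^*$, the vote of the decision rounds errs with probability at most $\frac12e^{-T/16}$;
- if $j\ne j^*$, the set rounds have mean $z/4$, and their vote errs with probability at most $\frac12e^{-pT/32}$.

Both bounds are at most $\frac12e^{-t}$. The oracle outputs $(\widehat\jmath,\widehat z)$. Any error costs at most $\frac12$, which proves part 1.

**The planner.** Draw $(j,i,z)$ uniformly, and use the function $(j,i,z)$ with the distribution $\mathcal P_{j,i}$. Every set round then has mean zero. Thus $z$ affects only decision rounds in which an action $(j,\pm1)$ is played.

For each of the $n$ policies, draw in advance the action it would take at the decision context. Let $H$ be the event that one of these actions has first coordinate $j$. Given $(j,i)$ and the complement of $H$, the output is independent of $z$, so its expected reward at the decision context is zero. The expected regret is therefore at least $\frac14(1-\Pr(H))$.

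Let $\mathcal P_0$ be the distribution in which $U$ contains every pair independently with probability $\frac12$. If the offline contexts came from $\mathcal P_0$, the plan would be independent of $j$, and $H$ would have probability at most $n/k\le2\varepsilon$.

The density of $\mathcal P_{j,i}$ with respect to $\mathcal P_0$ is $2\cdot\mathbf 1\{(j,i)\notin U\}$ on sets and $1$ elsewhere. Under $\mathcal P_0$, the product of two such densities has mean $1+p$ if the pairs coincide and mean $1$ otherwise. So for each $j$,
$$\chi^2\Big(\frac1I\sum_i\mathcal P_{j,i}^{\otimes m}\ \Big\|\ \mathcal P_0^{\otimes m}\Big)=\frac{(1+p)^m-1}{I}\le I^{-1/2},$$
because $pm\le\frac14\log(KI)\le\frac12\log I$. The total variation distance is thus at most $\frac12I^{-1/4}\le\varepsilon$. Hence $\Pr(H)\le3\varepsilon$, which proves part 2. ∎

### C.2 Proof of Theorem 5.2

Put $A=N^{1/5}$. For large $N$, Hoeffding's inequality and a union bound give a set $\mathcal C\subseteq\{\pm1\}^N$ of $\lceil e^{\sqrt N}\rceil$ words with $|\langle u,u'\rangle|\le N/(32A)$ for distinct $u,u'\in\mathcal C$.

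Contexts are subsets $x\subseteq\mathcal C$, and actions are pairs $(u,\sigma)\in\mathcal C\times\{\pm1\}$. For $i\in[N]$, let
$$f_i\big(x,(u,\sigma)\big)=\tfrac12\,\sigma u_i\,\mathbf 1\{u\in x\}.$$
Under $\mathcal P_{u^*}$, the context contains $u^*$, and it contains every other word independently with probability $p=1/(1000A)$. The optimal mean reward is $\frac12$ at every context that can occur.

**The oracle.** It always plays $(u^*,+1)$ and outputs $(u^*,\widehat\sigma)$, where $\widehat\sigma$ is the majority of the rewards. By (9), its regret is at most $e^{-T/8}$.

**The planner.** Draw $u^*$ and $i$ independently and uniformly. Given all the data, they remain independent. The posterior of $u^*$ is uniform on the intersection $Y$ of the $m+n$ observed contexts. Each reward changes the odds between two indices by a factor of at most $3$. So the posterior $w$ of $i$ satisfies
$$\|w\|_2^2\le\max_iw_i\le3^n/N\le A/N.$$

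Call a word $u$ *predictable* if $|\langle w,u\rangle|\ge\frac14$, and let $d$ be the number of predictable words. Add these words with the signs of $\langle w,u\rangle$ and apply the Cauchy–Schwarz inequality:
$$\frac{d^2}{16}\le\frac AN\Big(dN+\frac{d^2N}{32A}\Big).$$
Hence $d\le32A$.

A new context contains a predictable word other than $u^*$ with probability at most $32Ap=0.032$. The variable $|Y|-1$ is binomial with parameters $|\mathcal C|-1$ and $p^{m+n}$. Therefore $u^*$ is predictable with probability at most
$$32A\,\mathbb E\frac1{|Y|}\le\frac{32A}{|\mathcal C|\,p^{m+n}}=o(1),$$
since $(m+n)\log(1/p)=o(\sqrt N)$.

At a context with no predictable word, every action has posterior mean at most $\frac18$. The planner's expected reward is thus at most $\frac18+\frac12(0.032+o(1))\le\frac14$, and its expected regret is at least $\frac14$. ∎
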